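# Learning When to Explore: Locally Minimax Schedules for Piecewise-Stationary Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a piecewise-stationary bandit, the learner must keep testing inferior arms in case one of them has become the best. Existing exploration schedules guarantee regret of order $\sum_i\sqrt{Ks_i}\le\sqrt{KMT}$, where $s_1,\dots,s_M$ are the segment lengths. This paper determines what the right schedule achieves for a given collection of lengths, when the best arm is separated from the others by a fixed gap. We introduce an explicit functional $\Phi(s)$ of the histogram of the lengths. Every learner suffers regret $\Omega(\Phi(s))$, even if it knows their counting function to within one segment. A single efficient algorithm, told nothing about the lengths, attains $\Phi(s)$ up to logarithmic factors and an explicit term for very short segments. The gain can be polynomial: with $\sqrt T$ segments of equal length, the guarantee improves from $T^{3/4}$ to $T^{1/2}$. The algorithm also competes with the best age-dependent schedule in hindsight and with learners that know the law of a renewal process of changes. The method extends to arbitrary forecasters of the change times.

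## 1 Introduction

A piecewise-stationary bandit has $K$ arms whose reward distributions change at unknown times. A change in an arm that is not being played is invisible, so the learner has to decide when to look again. Frequent checks waste pulls, and rare checks leave the learner on an outdated arm.

Li, Hsieh and Huang (2024) proposed *diminishing exploration*, in which the exploration rate decays as the inverse square root of the time since the last alarm. It needs no knowledge of the number of segments $M$ and, under separation assumptions, gives regret $\tilde O(\sqrt{KMT})$. Making exploration a function of age raises two questions that this worst-case rate does not answer.

(i) *Which function of age is right?* If changes follow work shifts, release cycles or wear, most checks are made at ages at which nothing happens.

(ii) *Can that function be learned?* The learner does not observe segment lengths. It observes the times between its own alarms, and these are distorted by the schedule it is trying to improve.

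This paper answers both questions. The main idea is that the learner only needs to forecast *its own alarms*. If it explores with probability $p_t$, its expected total detection delay equals the expected sum of $1/p_t$ over the alarms. This loss is fully observed and can be minimized online. Alarms are displaced copies of the change points, but the displacement is the delay being minimized, so the analysis closes on itself.

**Table 1.** Regret bounds for a fixed gap and lengths of order $T/M$, up to logarithmic factors. The last row uses Section 5.

| Segment lengths | Guarantee $\sum_i\sqrt{Ks_i}$ | This paper |
|---|---|---|
| Arbitrary | $\sqrt{KMT}$ | $\Phi(s)$, locally minimax |
| All equal | $\sqrt{KMT}$ | $KM+\sqrt{KT}$ |
| $q$ distinct values | $\sqrt{KMT}$ | $qKM+\sqrt{qKT}$ |
| In a window of width $\sigma$ | $\sqrt{KMT}$ | $KM+\sqrt{KT}+M\sqrt{K\sigma}$ |
| Consecutive lengths within $\sigma$ | $\sqrt{KMT}$ | $KM+\sqrt{KT}+M\sqrt{K\sigma}$ |

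The contributions are as follows.

**A Rate for Each Profile of Lengths.** Theorems 4.2 and 4.3 give upper and lower bounds that match up to logarithmic factors, unless many segments are very short.

**One Efficient Algorithm.** The schedule uses no information about the changes and takes $O(\log^2T)$ operations per decision. It retains the guarantee $\tilde O(KM+\sum_i\sqrt{Ks_i})$ with no condition on the lengths.

**General Predictability.** Theorem 5.1 converts any family of forecasters of the change times into a regret bound.

### 1.1 Related Work

**Piecewise-Stationary Bandits.** Detection-based methods explore at a constant rate (Cao et al., 2019), at a rate that grows with the number of alarms (Besson et al., 2022; Huang et al., 2025), or at a diminishing rate (Li et al., 2024). Auer et al. (2019) obtain $\tilde O(\sqrt{KMT})$ without separation assumptions. Suk and Kpotufe (2022) obtain $\tilde O(\sum_i\sqrt{Ks_i})$ over significant phases, and Zhang (2026) treats oblivious adversarial losses. These last three results need no gap, but their bounds do not improve when the timing of the changes is regular.

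**Predictable Environments.** Exp4 (Auer et al., 2002) pays for the description length of the sequence of best arms, and the bounds of Min and Russo (2023) pay for its entropy. Both give at least $\sqrt{KMT}$ as soon as each change carries one fresh bit, in its timing or in the identity of the new best arm. In the bounds below, information about timing at resolution $h$ costs about $h$ per bit, and each new arm costs about $K$.

**Inspection Schedules and Online Classification.** Inspection of a system with a known lifetime law was studied by Barlow et al. (1963). Keller (1974) showed, in a continuum approximation, that the optimal frequency is proportional to the square root of the hazard rate. Our weight update is the Winnow algorithm of Littlestone (1988), with unequal costs for the two kinds of error in the spirit of Helmbold et al. (2000). The lower bound builds on the hidden-change argument of Garivier and Moulines (2011).

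## 2 Problem Formulation

**Environment.** There are $K\ge2$ arms and $T\ge K$ rounds. The reward vectors lie in $[0,1]^K$ and are independent across rounds, with laws fixed in advance. Arm $k$ has mean $\mu_{k,\tau}$ in round $\tau$. The learner pulls $A_\tau$ and observes only that arm's reward.

**Assumption 2.1.** The learner knows $\delta\in(0,1]$ such that, in every round, the largest mean exceeds all other means by at least $\delta$.

Li et al. (2024, Section 5) also assume a known minimum gap. Without a gap, the stationary lower bound applied to each segment gives $\Omega(\sum_i\sqrt{Ks_i})$ for $s_i\ge K$, even if the change times are announced.

A *segment* is a maximal interval with the same best arm. Within it the means may vary arbitrarily, subject to Assumption 2.1. The segments are $(\nu_{i-1},\nu_i]$, where $0=\nu_0<\dots<\nu_M=T$, and $s_i=\nu_i-\nu_{i-1}$. The multiset $s=\{s_1,\dots,s_M\}$ is the *profile*.

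**Regret.** We consider the dynamic regret
$$\mathcal R=\mathbb E\sum_{\tau=1}^T\Big(\max_k\mu_{k,\tau}-\mu_{A_\tau,\tau}\Big).$$
Put $\Lambda=\lceil\log_2T\rceil+1$. The symbols $O$ and $\Omega$ hide absolute constants. The symbol $\tilde O$ also hides $\delta^{-2}$ and powers of $\Lambda$.

**Complexity of a Profile.** For $h\in\{1,2,4,\dots\}$ and an integer $a\ge0$, define the bin $I_a=(ah,(a+1)h]$ and the counts
$$k_a=\#\{i:s_i\in I_a\},\qquad n_a=\#\{i:s_i>ah\}.$$
Set
$$\Phi_h(s)=\sum_{a\ge4}\min\Big\{k_ah,\;Kn_a+\sqrt{Kn_ah}\Big\},\qquad \Phi(s)=KM+\max_h\Phi_h(s).$$
Ignoring a bin delays $k_a$ detections by about $h$ each. Checking it costs $K$ in each of the $n_a$ segments that reach it. The square root is the cost of guarding the bin against a single change at an unknown position.

Very short segments can pass unnoticed and put the learner's clock out of step. We account for them by
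$$\Gamma(s)=\min_{0<\ell\le\sqrt{KT}}\Big\{\frac{KT}{\ell}+\ell\cdot\#\{i:s_i<\ell\}\Big\}\ \ge\ \sqrt{KT}.$$

**Local Minimax Regret.** A profile $s'$ with total length $T$ is a *neighbor* of $s$ if
$$\big|\#\{i:s_i'>x\}-\#\{i:s_i>x\}\big|\le1\qquad\text{for all }x\ge0.$$
Let $\mathcal R^*(s)$ be the minimax regret over the environments that satisfy Assumption 2.1 and whose profile is a neighbor of $s$. The learner in this definition may be designed for $s$.

## 3 The Proposed Framework: Learned Exploration

### 3.1 Slots and Alarms

Let $b$ be the smallest power of two that is at least $6K\delta^{-2}\ln(KT^2)$. Divide time into $N=\lfloor T/b\rfloor$ *slots* of $b$ rounds, and play arbitrarily in the remaining rounds. We assume $N\ge1$, since otherwise $\mathcal R\le b=\tilde O(K)$.

The learner keeps an *incumbent* arm, which it plays throughout an ordinary slot. In an *exploration slot* it pulls a uniformly random arm in each round. The arm that collects the largest total reward is the *winner*, with ties broken by index. If the winner is not the incumbent, the learner raises an *alarm* and adopts the winner.

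### 3.2 Learning the Exploration Rate

A *rule* decides whether to *fire* in slot $t$, as a function of $t$ and the earlier alarm times. A *dictionary* is a countable set of rules with weights $\pi_r>0$ satisfying $\sum_r\pi_r\le1$.

The *levels* are $w=2,4,\dots,W$, where $W$ is the smallest power of two that is at least $\max\{2,\sqrt N\}$. There are at most $\Lambda$ levels, and $W\le2\sqrt N$.

> **Algorithm 1: Learned exploration**
>
> Start with incumbent $1$ and $\lambda_{w,r}=\pi_r$ for every level $w$ and rule $r$. In slot $t=1,\dots,N$:
>
> 1. Level $w$ *flags* the slot if the sum of $\lambda_{w,r}$ over the firing rules is at least $1$.
> 2. Let $p_t=1/w$ for the smallest flagging level $w$. If no level flags, let $p_t=1/(2W)$.
> 3. Explore with probability $p_t$. Otherwise play the incumbent.
> 4. At each flagging level $w$, multiply the weights of the firing rules by $1-w^{-2}$.
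> 5. If an alarm was raised, double the weights of the firing rules at each level that did not flag.

Steps 4 and 5 roughly balance where alarms have frequency $w^{-2}$. The exploration rate therefore tends toward the square root of the alarm hazard.

The *age* of slot $t$ is $t$ minus the slot of the last earlier alarm, or $t$ if there is none. Let $N'$ be the smallest power of two that is at least $N$. The **age dictionary** has one rule for each dyadic interval of integer width contained in $(0,N']$. The rule fires when the age lies in that interval, and has weight $1/(4N)$. Only $O(\Lambda)$ rules fire in a slot, so scheduling takes $O(\Lambda^2)$ operations per slot.

Diminishing exploration corresponds to the fixed choice in which level $w$ flags the ages in $(0,w^2]$.

## 4 Regret Analysis

Draw in advance all rewards and, for every slot, the random arms that exploration would use. This defines the winner $o_t$ of every slot, explored or not. A slot is *clean* if it lies within one segment. It is *stale* if $o_t$ differs from the incumbent at its start. Let $D$ be the number of stale slots, and let $\mathcal E$ be the event that the best arm wins every clean slot.

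Let $N_r$ be the number of slots in which rule $r$ fires. For a finite set $\mathcal D$ of rules, let $\operatorname{miss}(\mathcal D)$ count the alarms at which no rule of $\mathcal D$ fires. Define
$$C_w=\inf_{\mathcal D}\Big\{w\operatorname{miss}(\mathcal D)+\sum_{r\in\mathcal D}\Big(\frac{N_r}{w}+w\log_2\frac2{\pi_r}\Big)\Big\}.$$
The set $\mathcal D$ may be chosen after the run, separately for each level.

**Theorem 4.1.** For every dictionary, Algorithm 1 satisfies
$$\mathcal R\le1+\underbrace{5b\sqrt N}_{(a)}+\underbrace{5bM}_{(b)}+\underbrace{4b\sum_w\mathbb E[C_w\mid\mathcal E]}_{(c)}.$$
If a number $Q\ge0$ satisfies $C_w\le Q+D/(4\Lambda)$ on $\mathcal E$ for all $w$, then
$$\mathcal R=O\big(b(\sqrt N+M+\Lambda Q)\big).\tag{1}$$

Term (a) pays for background exploration, term (b) for identifying each new best arm, and term (c) for forecasting the alarms. The second statement permits a comparison with the true change points, because the damage done by late alarms can be charged to a fraction of $D$. All proofs are in Appendix A.

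### 4.1 Integration with the Age Dictionary

**Theorem 4.2 (Upper bound).** With the age dictionary, in every environment satisfying Assumption 2.1,
$$\mathcal R=O\Big(\delta^{-2}\Lambda^5\min\Big\{\Phi(s)+\Gamma(s),\ KM+\sum_{i=1}^M\sqrt{Ks_i}\Big\}\Big).$$

**Theorem 4.3 (Lower bound).** Let $K\ge3$ and $\delta\le1/2$. Every profile whose lengths are all at least $K$ satisfies
$$\mathcal R^*(s)\ge\Phi(s)/15000.$$
The hard environments have deterministic rewards that are constant on each segment.

**Corollary 4.4 (Local minimax regret).** Under the conditions of Theorem 4.3,
$$\Omega(\Phi(s))\le\mathcal R^*(s)\le\tilde O(\Phi(s)+\Gamma(s)),$$
and one algorithm attains the upper bound for all $s$. If every length is at least $\min\{\sqrt{KT},T/M\}/\Lambda^{O(1)}$, then $\Gamma(s)=\tilde O(\Phi(s))$ and the bounds match.

To compare with fixed schedules, let $G$ be a finite set of positive integer ages with $\max G\ge s_{\max}:=\max_is_i$. Put $g_i=\min\{g\in G:g\ge s_i\}$ and
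$$\mathrm{OPT}(s)=\min_G\sum_{i=1}^M\Big(K\,|G\cap[1,g_i]|+g_i-s_i\Big).$$
This benchmark chooses its schedule in hindsight and is told the true age of each segment.

**Corollary 4.5 (Best schedule in hindsight).** With the age dictionary,
$$\mathcal R=\tilde O\Big(\mathrm{OPT}(s)+\sqrt{s_{\max}\,\mathrm{OPT}(s)}+\Gamma(s)\Big).$$

**Corollary 4.6 (Renewal changes).** Let the lengths be independent copies of an integer random variable $X\in[\ell,L]$, with the last segment cut at $T$. Suppose $\ell\ge K\ge3$, $T\ge4L$ and $\delta\le1/2$. Put $\bar M=T/\mathbb EX$ and
$$\varphi=K+\max_{h\le\ell}\sum_{a\ge4}\min\{h\,\mathbb P(X\in I_a),\ K\,\mathbb P(X>ah)\}.$$
With the age dictionary, the expected regret is $\tilde O(\bar M\varphi+KT/\ell+L)$ for all means satisfying Assumption 2.1. For a suitable random choice of such means, every learner has expected regret $\Omega(\bar M\varphi)$, even if it knows the law of $X$.

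**Discussion.** If $L/\ell$ is polylogarithmic and $T\ge L^2$, knowing the law of $X$ is worth only logarithmic factors. No smoothness of that law is required.

The middle rows of Table 1 follow from $\sum_{a\ge1}n_ah\le T$ and the Cauchy–Schwarz inequality. With $q$ occupied bins, $\Phi_h\le qKM+\sqrt{qKT}$. A window of width $\sigma$ meets at most two bins if $h\ge\sigma$. If $h<\sigma$, it meets at most $3\sigma/h$ bins, so
$$\Phi_h\le2\sum_a\sqrt{Kk_an_ah}=O(M\sqrt{K\sigma}).$$

## 5 Extension to General Forecasters

The profile ignores the order of the lengths. Larger dictionaries can exploit that order, although they need not be computationally efficient.

A *forecaster* $f$ maps a list $z_{<i}=(z_1,\dots,z_{i-1})$ of approximate past change times to a set $f(z_{<i})\subseteq\mathbb N$ of candidate times for the next change. Its cost at resolution $h$ is
$$\operatorname{cost}_h(f)=\max_{z:\,|z_j-\nu_j|\le h\ \forall j}\Big\{K\sum_{i=1}^M\big|f(z_{<i})\cap(\nu_{i-1},\nu_i]\big|+h\sum_{i=1}^{M-1}\mathbf 1\{\operatorname{dist}(\nu_i,f(z_{<i}))>h\}\Big\}.$$

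**Theorem 5.1.** For every countable family of forecasters with prior $(\pi_f)$, there is a dictionary such that
$$\mathcal R=\tilde O\Big(KM+\Gamma(s)+\max_h\min\Big\{\frac{KT}h,\ \inf_f\Big[\operatorname{cost}_h(f)+h\log_2\frac2{\pi_f}\Big]\Big\}\Big).$$
Moreover, if $f$ always returns the same finite set $G$, then, with no term for short segments,
$$\mathcal R=\tilde O\Big(KM+K|G|+\sum_{i=1}^{M-1}\operatorname{dist}(\nu_i,G)+\sqrt{KT\log_2(2/\pi_f)}\Big).$$

For example, suppose that consecutive lengths differ by at most $\sigma$. Forecast a grid of spacing $h$ within distance $\sigma+4h$ of $2z_{i-1}-z_{i-2}$. This costs $O(KM(1+\sigma/h)+h)$, while the empty forecast costs at most $hM$. A uniform prior over the empty forecast and all pairs $(\sigma,h)$ with $\sigma,h\le T$ gives the last row of Table 1.

## 6 Concluding Remarks

With a fixed gap, the cost of non-stationarity is governed by how predictable the change times are. For a profile of lengths this cost is $\Phi(s)$, and a learner can attain it by forecasting its own alarms.

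The bounds need not match when $\Gamma(s)$ is much larger than $\Phi(s)$, and the local minimax regret in that regime remains open. The gap $\delta$ must be known, and neither its exponent nor the logarithmic factors have been optimized. No experiments are reported.

## Appendix A: Proof Detail

In the upper bounds, time is measured in slots: $y_i=\nu_i/b$ and $x_i=s_i/b$. We use $\sqrt N\le\Gamma/K$ and $M\le\Phi/K$ throughout.

### A.1 Proof of Theorem 4.1

**Lemma A.1.** $\mathbb P(\mathcal E)\ge1-1/T$.

*Proof.* Fix a clean slot and a suboptimal arm. The reward collected by the best arm minus that collected by this arm is a sum of $b$ independent variables in $[-1,1]$. Each has mean at least $\delta/K$ and second moment at most $2/K$. By Bernstein's inequality, the sum is nonpositive with probability at most
$$\exp\Big(-\frac{(b\delta/K)^2}{4b/K+4b\delta/(3K)}\Big)\le e^{-b\delta^2/(6K)}\le\frac1{KT^2}.$$
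Take a union bound over arms and slots. ∎

**Lemma A.2 (One level).** Let $F_w$ count the slots flagged by level $w$, and let $Y_w$ count the alarms in slots that it does not flag. Then $F_w\le w^2(1+Y_w)$ and $wY_w\le2C_w$.

*Proof.* The total weight at level $w$ starts at no more than $1$. It falls by at least $w^{-2}$ in each flagged slot and rises by less than $1$ at each unflagged alarm. Since it stays nonnegative, the first inequality follows.

A weight is doubled only when it is below $1$, so it never exceeds $2$. Also $1-w^{-2}\ge2^{-2/w^2}$. Hence rule $r$ is doubled at most $\log_2(2/\pi_r)+2N_r/w^2$ times. Every unflagged alarm either doubles a rule of $\mathcal D$ or is counted in $\operatorname{miss}(\mathcal D)$. Multiply by $w$ and take the infimum over $\mathcal D$. ∎

Say that slot $t$, and any alarm in it, *belongs to change $i$* if $y_i<t\le y_{i+1}$, where $0\le i<M$. All these slots except possibly the first are clean slots of segment $i+1$. On $\mathcal E$ we have the following property.

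> **(P)** Once a clean slot raises an alarm or is not stale, no later clean slot of the same segment is stale.

Thus at most two alarms belong to each change.

*Proof of Theorem 4.1.* Condition on the winners $(o_t)$ and suppose that $\mathcal E$ holds. The exploration coins are independent of the winners. Both $p_t$ and the staleness of slot $t$ are determined before its coin is tossed. An alarm occurs exactly when a stale slot is explored. Therefore
$$\mathbb ED=\mathbb E\sum_{t\text{ alarm}}\frac1{p_t}.$$
We have $1/p_t=2+\sum_{w<1/p_t}w$, and none of the levels in this sum flags slot $t$. By Lemma A.2,
$$\mathbb ED\le4M+\mathbb E\sum_wwY_w\le4M+2\sum_w\mathbb EC_w.\tag{2}$$
By the same lemma, the expected number of exploration slots is
$$\mathbb E\sum_tp_t\le\frac N{2W}+\mathbb E\sum_w\frac{F_w}w\le5\sqrt N+2\sum_w\mathbb EC_w.$$
A clean slot that is neither stale nor explored has no regret. At most $M-1$ slots are not clean, and fewer than $b$ rounds are left over. The complement of $\mathcal E$ contributes at most $1$. This proves the first statement.

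Under the additional hypothesis, (2) gives $\mathbb ED\le4M+2\Lambda Q+\mathbb ED/2$. Hence $\mathbb ED\le8M+4\Lambda Q$ and $\sum_w\mathbb EC_w\le2M+2\Lambda Q$, which proves (1). ∎

### A.2 Proof of Theorem 4.2

Let $\ell$ attain the minimum defining $\Gamma$, and let $M_\ell=\#\{i:s_i<\ell\}$.

**Lemma A.3 (Alarms follow changes).** Let $w$ be a level, let $R\ge2$ be a power of two, and put $u=Rw$. Suppose $8ub\le\ell$. On $\mathcal E$, all but $B$ of the changes $0,\dots,M-1$ are *sharp*, where $B\ge1$ and
$$wB\le4\Gamma/K+4D/R.$$
A sharp change $i$ satisfies $i\ge1$ and $x_i,x_{i+1}\ge8u$. One or two alarms belong to it, and they lie in $(y_i,y_i+u/2)$.

*Proof.* Call a segment *caught* if its length is at least $\ell$ and one of its first $u/2$ clean slots is not stale. At most $M_\ell+2D/u$ segments are not caught. Call change $i\ge1$ sharp if segments $i$ and $i+1$ are both caught. Then $B\le1+2M_\ell+4D/u$. The bound on $wB$ follows from $w\le2\Gamma/K$ and $wM_\ell\le\ell M_\ell/b\le\Gamma/K$.

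Let $i$ be sharp. By (P), the incumbent after slot $\lfloor y_i\rfloor$ is the best arm of segment $i$. By the start of slot $\lceil y_i\rceil+u/2$ it is the best arm of segment $i+1$, and it remains so through slot $\lfloor y_{i+1}\rfloor$. These two arms differ, so an alarm occurs in between, and no later alarm belongs to change $i$. ∎

An *episode* is a stretch of slots that starts at slot $1$ or just after an alarm, and ends at the next alarm or at slot $N$. Its duration is the age of its last slot. We work on $\mathcal E$, so there are at most $2M+1$ episodes. Every age rule has $\log_2(2/\pi_r)=O(\Lambda)$.

**The second bound.** At level $w$, take the single rule $(0,\min\{w^2,N'\}]$. An episode of duration $d$ contributes at most
$$\min\{d,w^2\}/w+w\mathbf 1\{d>w^2\}\le2\sqrt d$$
to $C_w$. At most $x_i+1$ slots belong to change $i-1$, and the alarms cut them into at most three pieces. Thus $\sum\sqrt d\le\sum_i\sqrt{3(x_i+1)}$. Apply (1) with $Q=O(M+\Lambda\sum_i\sqrt{x_i})$.

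**The first bound.** Let $R$ be the smallest power of two that is at least $320\Lambda^2$, and put $Z=(\Phi+\Gamma)/K$. Since $b/K=O(\delta^{-2}\Lambda)$, by (1) it suffices to prove
$$C_w\le O(\Lambda^3Z)+D/(4\Lambda)\tag{3}$$
at each level. Put $u=Rw$. If $8ub>\ell$, the rule $(0,N']$, which always fires, gives $C_w\le8RT/\ell+O(\Lambda w)=O(\Lambda^2Z)$. Assume from now on that $8ub\le\ell$.

*Step 1: Selecting the cells.* A *cell* is a dyadic interval $I=(av,(a+1)v]$ with $v\ge u$ and $a\ge4$ that contains some $x_i$. Write $v_I$ for its width, $k_I=\#\{i:x_i\in I\}$ and $n_I=\#\{i:x_i>av\}$. Set
$$\psi_I=\min\{k_Iv_I,\ n_I+\sqrt{n_Iv_I}\}.$$
Since $b\ge K$, the number $K\psi_I$ is at most the corresponding term of $\Phi_{vb}$. Hence the cells of any one width have $\sum\psi_I\le Z$.

Call a cell *light* if $n_Iv_I\le w^2$. Select two kinds of cells:

- the light cells that are maximal under inclusion;
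- the cells of width $u$ that lie in no light cell and satisfy $n_Iu\le w^2k_I$.

The selected cells are disjoint. Let $m_0$ count the $x_i\ge8u$ that lie in no selected cell. We claim that
$$wm_0+\sum_{I\text{ selected}}\Big(w+\frac{n_Iv_I}w\Big)=O(\Lambda^2Z),\qquad\sum_{I\text{ selected}}v_I\le\Lambda w^2.\tag{4}$$

A maximal light cell contributes at most $2w$ to the first sum. At most $4\Lambda$ such cells have $a\le7$. If $a\ge8$, the dyadic parent $P$ is a cell that is not light, so $\psi_P\ge w$. Each parent is used at most twice, and there are at most $\Lambda$ widths. The light cells therefore contribute $O(\Lambda Z)$.

A selected cell of the second kind has $w<n_Iu/w=Rn_I\le wk_I$, so it contributes at most $2R\psi_I$. A cell of width $u$ outside the selected cells has $wk_I<Rn_I$, so $wk_I\le R\psi_I$. Such cells contain all the lengths counted by $m_0$. This proves the first claim.

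Every selected cell has $v_I\le w^2k_I/n_I$. Also $k_I/n_I\le\sum_{j=n_I-k_I+1}^{n_I}1/j$, and these ranges of $j$ are disjoint for disjoint cells. The total width is thus at most $w^2(1+\ln M)$, which proves the second claim.

Let $\mathcal D$ consist of $(0,u]$, the selected cells, and the two dyadic intervals of width $u$ adjacent to each selected cell. Intervals beyond $N'$ never fire and are dropped. By (4), the terms $w\log_2(2/\pi_r)$ sum to $O(\Lambda^3Z)$. The rule $(0,u]$ fires at most $(2M+1)u$ times, which contributes $O(RM)$.

*Step 2: Regular episodes.* Call an episode *regular* if it ends in an alarm belonging to a change $i$ such that both $i-1$ and $i$ are sharp.

If this is the second alarm of change $i$, the episode lasts less than $u/2$. Only the rule $(0,u]$ of $\mathcal D$ fires in it, and the alarm is not missed.

If it is the first alarm, the duration differs from $x_i$ by less than $u/2$. The alarm is then missed only if $x_i$ lies in no selected cell, so there are at most $m_0$ such misses. A selected cell whose left endpoint is below $x_i$ accounts, with its two adjacent intervals, for at most $3v_I$ firings in this episode. Any other selected cell accounts for firings only if its left endpoint lies in $[x_i,x_i+3u/2)$. There are at most two such cells, and they account for at most $3u$ firings together.

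The remaining contribution of the regular episodes to $C_w$ is therefore at most
$$wm_0+3\sum_{I\text{ selected}}\frac{n_Iv_I}w+3RM=O(\Lambda^2Z).$$

*Step 3: The other episodes.* There are at most $4B+1\le5B$ of them. Each has at most one missed alarm. By (4), each has at most $3\Lambda w^2$ firings of rules other than $(0,u]$, however long it lasts. By Lemma A.3, their contribution is at most
$$20\Lambda wB\le80\Lambda Z+80\Lambda D/R\le80\Lambda Z+D/(4\Lambda).$$
This proves (3). ∎

### A.3 Properties of the Functional

Define
$$V_h=\sum_{a\ge4}\min\{k_ah,Kn_a\},\qquad U_h=\sum_{a\ge4:\ k_a\ge1,\ Kn_a\le h}\sqrt{Kn_ah}.$$

**Lemma A.4.**

1. $\Phi_h\le2V_h+U_h$ and $U_h\le\sqrt{s_{\max}V_h}$.
2. $V_h\le4\,\mathrm{OPT}(s)$ and $KM\le\mathrm{OPT}(s)$.
3. If $s'$ is a neighbor of $s$, then $\Phi(s')\le7\Phi(s)+\Gamma(s)$ and $\Gamma(s')\le3\Gamma(s)$.
4. $\sqrt{KT}\le64\Lambda\,\Phi(s)$.

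*Proof.* (1) If $Kn_a>h$, then $\sqrt{Kn_ah}\le Kn_a$. This gives the first inequality. Each bin appearing in $U_h$ contributes exactly $Kn_a$ to $V_h$, and at most $s_{\max}/h$ bins with $a\ge4$ are occupied. The second inequality follows by Cauchy–Schwarz.

(2) Take an optimal $G$, with total checking cost $J\ge KM$. If $G$ avoids $(ah,(a+2)h]$, each length in $I_a$ has delay at least $h$, which pays for $k_ah$. Otherwise a point of $G$ in that interval is paid for by at least $n_{a+2}$ segments, and each point serves at most two bins. Since $n_a=k_a+k_{a+1}+n_{a+2}$, these bins have $\sum Kn_a\le2KM+2J\le4J$.

(3) Passing to $s'$ changes each $n_a$ by at most one and the number of lengths in any interval by at most two. So the term of a bin occupied in $s$ grows by a factor of at most three. A maximal run of bins that are empty in $s$ gains at most two lengths. If an occupied bin follows the run, all these bins have the same $n_a$, and the run contributes at most four times that bin's old term. The final run contributes at most $K+\sqrt{KT}$. Finally, $s'$ has at most $M+1$ lengths, and at most two more than $s$ below any threshold. Both claims follow.

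(4) If the lengths that are at most $4$ sum to at least $T/2$, then $M\ge T/8$ and the claim holds. Otherwise, note that the remaining lengths lie in at most $4\Lambda$ bins with $4\le a\le7$, taken over all widths. One of these bins has $k_ah\ge T/(64\Lambda)$. Its term is at least $\min\{k_ah,\sqrt{Kk_ah}\}\ge\sqrt{KT}/(64\Lambda)$. ∎

### A.4 Proof of Theorem 4.3

Arm $K$ always pays $1/2$, and the other arms are called *risky*. In a *low* segment every risky arm pays $0$. In a *high* segment one risky arm pays $1$ and the others pay $0$. Unless specified otherwise, this arm is uniform and independent of everything else. Assumption 2.1 holds for every $\delta\le1/2$.

**Lemma A.5 (One pair of segments).** A high segment of length at least $K$ causes expected regret at least $K/12$.

Suppose next that a low segment of random length $X$ is followed by a high segment of length at least $h$. Let $\rho$ be the expected regret in the pair. All probabilities and expectations are conditional on the past at the start of the low segment.

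(a) We have
$$\rho\ge\frac1{16}\sum_a\min\{h\,\mathbb P(X\in I_a),\ K\,\mathbb P(X>(a+2)h)\}.$$

(b) Let $h\ge4$. Suppose that for each $a$ in a set $\mathcal B$ we have $\mathbb P(X=x)\ge\eta/h$ for all integers $x\in I_a$, and $\mathbb P(X\ge(a+\frac12)h)\ge q_a$. Then, for any integers $1\le g_a\le h/4$,
$$\rho\ge\sum_{a\in\mathcal B}\min\Big\{\frac{\eta g_a}{16},\ \frac{q_aKh}{32g_a}\Big\}.$$

*Proof.* Fix the learner's random seed. Until it observes a reward of $1$, it follows a fixed sequence of pulls. Every suboptimal pull costs at least $1/2$. In a high segment of length at least $K$, the expected number of rounds before it finds the best arm is at least $(K-2)/2\ge K/6$. This proves the first statement.

(a) Let $z$ count the risky pulls of the fixed sequence at ages in $I_a\cup I_{a+1}$, with age measured in rounds from the start of the low segment.

If $z\le(K-1)/2$ and $X\in I_a$, the new best arm is missed throughout $(X,X+h]$ with probability at least $1/2$. This contributes $h\,\mathbb P(X\in I_a)/4$ to the regret after the change.

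Otherwise $z\ge K/4$, and these pulls contribute at least $K\,\mathbb P(X>(a+2)h)/8$ to the regret before the change. Each pull is counted for at most two values of $a$. Summing proves (a).

(b) Let $z$ count the risky pulls in the first half of $I_a$. Consider the $(K-1)h/4$ pairs $(x,j)$ with $x$ in the first quarter of $I_a$ and $j$ a risky arm. For at most $zg_a$ of them is arm $j$ pulled during $(x,x+g_a]$.

If $zg_a\le(K-1)h/8$, the other pairs have total probability at least $\eta/8$, and each causes regret at least $g_a/2$. Otherwise $z\ge Kh/(16g_a)$, and these pulls cost at least $q_az/2$ before the change. The contributions of different bins are disjoint. ∎

We now give three distributions over environments whose profiles are neighbors of $s$. A lower bound on the average regret under any of them bounds $\mathcal R^*(s)$ from below.

**The term $KM$.** Use the lengths $s$ and alternate high and low segments, starting with a high one. Lemma A.5 gives
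$$\mathcal R^*(s)\ge KM/24.\tag{5}$$

**The term $V_h$.** Treat the lengths as labeled items, and let $m$ of them exceed $4h$. If $m\le1$, then $V_h\le K$ and (6) below is trivial. So let $m\ge2$.

Place the items of length at most $4h$ first, as high segments that alternate between arms $1$ and $2$. Place the other $m$ items next, in uniformly random order, as segments that alternate low, high, low, and so on.

Consider an odd position $j$ in this random order with $j-1\le m/8$. There are at least $m/16$ such positions, and each is followed by a high segment longer than $h$. Condition on all earlier items and their best arms. The current item is then uniform among the remaining ones.

Each item has already been used with probability at most $1/8$. By Markov's inequality, any fixed set of items retains at least half of its members with probability at least $3/4$. Thus, for each $a\ge4$, with probability at least $1/2$ the conditional law satisfies both
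$$\mathbb P(X\in I_a)\ge\frac{k_a}{2m}\qquad\text{and}\qquad\mathbb P(X>(a+2)h)\ge\frac{n_{a+2}}{2m}.$$
Apply Lemma A.5(a), take expectations and sum over the positions:
$$\mathcal R^*(s)\ge\frac1{1024}\sum_{a\ge4}\min\{k_ah,Kn_{a+2}\}\ge\frac{V_h-2KM}{1024}.\tag{6}$$

**The term $U_h$.** Assume $U_h>0$, which forces $h\ge4$ and $m\ge1$. Among the indices appearing in $U_h$, choose a residue class $\mathcal A$ modulo $3$ that carries at least a third of the sum.

For each $a\in\mathcal A$, choose one item in $I_a$ and replace its length by an independent uniform integer in $I_{a-2}$. Arrange the items as in the previous construction, classifying them by their original lengths. Collect the time removed into one new final segment, which continues the alternation. This segment and all the shortened items are longer than $h$.

The intervals $((a-2)h,(a+1)h]$ with $a\in\mathcal A$ are disjoint. Hence the shortening lowers the counting function by at most one, and the new segment raises it by at most one. The resulting profile is a neighbor of $s$.

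Fix one of the positions $j$ above and some $a\in\mathcal A$. With probability at least $1-\frac18-\frac14\ge\frac12$, the shortened item of bin $a$ is unused, and so are at least half of the $n_a$ items originally longer than $ah$. Each of these unused items reaches the midpoint of $I_{a-2}$ with probability at least $1/2$. On this event the hypotheses of Lemma A.5(b) hold for the bin $I_{a-2}$ with
$$\eta=\frac1m,\qquad q=\frac{n_a}{4m},\qquad g=\Big\lceil\tfrac14\sqrt{Kn_ah}\Big\rceil.$$
Here $g\le h/4$ because $Kn_a\le h$, and also $g\le\sqrt{Kn_ah}$. The bin therefore contributes at least $\sqrt{Kn_ah}/(128m)$. Taking expectations and summing over bins and positions gives
$$\mathcal R^*(s)\ge\frac m{16}\cdot\frac12\cdot\frac1{128m}\cdot\frac{U_h}3=\frac{U_h}{12288}.\tag{7}$$

By (5), (6), (7) and Lemma A.4(1), $KM+\Phi_h\le15000\,\mathcal R^*(s)$ for every $h$. ∎

### A.5 Proofs of the Corollaries

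*Corollary 4.4.* Combine Theorems 4.2 and 4.3 with Lemma A.4(3). Under the condition on the lengths, $\Gamma\le\Lambda^{O(1)}(\sqrt{KT}+KM)$, and Lemma A.4(4) applies. ∎

*Corollary 4.5.* Combine Theorem 4.2 with parts 1 and 2 of Lemma A.4. ∎

*Corollary 4.6.* Only the last segment can be shorter than $\ell$, so
$$\Gamma\le KT/\ell+2\sqrt{KT}=O(KT/\ell+L).$$
By Lemma A.4(1), $\Phi\le KM+L+3\sum_hV_h$. Since $V_h\le KT/h$, the widths $h>\ell$ contribute $O(KT/\ell)$.

Let $h\le\ell$. Restoring the last segment to its uncut length decreases $V_h$ by at most $KM$. For the uncut lengths, Wald's identity gives
$$\mathbb Ek_a=\mathbb EM\cdot\mathbb P(X\in I_a),\qquad\mathbb En_a=\mathbb EM\cdot\mathbb P(X>ah),\qquad\mathbb EM\le2\bar M.$$
By concavity of the minimum, $\mathbb EV_h\le2\bar M\varphi$. Theorem 4.2 now gives the upper bound.

For the lower bound, alternate low and high segments. By Wald's identity, the expected number of pairs that start by time $T-2L$ is at least $\bar M/4$, and none of them is cut. Conditionally on the past, Lemma A.5 bounds the regret of each such pair from below by both $K/12$ and $(\varphi-3K)/16$. It is therefore $\Omega(\varphi)$. ∎

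### A.6 Proof of Theorem 5.1

The dictionary contains the age rules and one rule for each triple $(f,u,E)$. Here $u\le N$ is a power of two, and $E$ consists of two finite lists of integers in $[1,N+1]$, the *deletions* and the *insertions*. In slot $t$ this rule acts as follows.

1. Take the earlier alarms and remove the deletions.
2. Remove each remaining alarm that is less than $u/2$ slots after another remaining alarm.
3. Add the insertions smaller than $t$, sort, and multiply by $b$ to obtain a list $z$.
4. Fire if $\operatorname{dist}(tb,f(z))\le2ub$.

Give half of the prior mass to the age rules. Distribute the rest by a product prior, so that
$$\log_2(2/\pi_r)\le\log_2(2/\pi_f)+O(\Lambda(1+|E|)).$$
Let $R$ be a power of two equal to a sufficiently large constant multiple of $\Lambda^2$. Fix a level $w$, put $u=Rw$ and $h=ub$, and work on $\mathcal E$. The rule that always fires gives
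$$C_w\le N/w+O(\Lambda w)\le RT/h+O(\Lambda\sqrt N).\tag{8}$$

**The first bound.** Let $\ell$ attain the minimum defining $\Gamma$. Inequality (8) handles the case $8h>\ell$ and also supplies the alternative $KT/h$. Suppose then that $8h\le\ell$, fix $f$, and apply Lemma A.3.

Delete the alarms belonging to changes that are not sharp, and insert $\lceil y_i\rceil$ for each such change $i\ge1$. Then $|E|\le3B$. Let $\zeta_i$ be the first alarm of change $i$ if it is sharp, and $\lceil y_i\rceil$ otherwise. Put $\zeta_0=0$ and $\zeta_M=N+1$.

The sequence $(\zeta_i)$ is nondecreasing, and $z_i=b\zeta_i$ satisfies $0\le z_i-\nu_i\le h/2$. Alarms of distinct sharp changes are more than $7u$ apart, so step 2 removes exactly the second alarms of sharp changes. Hence the rule uses the forecast $f(z_{<i})$ in the slots $(\zeta_{i-1},\zeta_i]$.

In these slots it fires at most $5u$ times for each forecast point in $(\nu_{i-1},\nu_i]$. All other forecast points together cause $O(u)$ firings, near the two endpoints. The rule fires at the first alarm of a sharp change $i$ whenever $\operatorname{dist}(\nu_i,f(z_{<i}))\le h$. The age rule $(0,u]$ fires at the second alarms of sharp changes, and at most $2B$ alarms belong to other changes. These two rules give
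$$C_w=O\Big(\frac RK\operatorname{cost}_h(f)+\frac hK\log_2\frac2{\pi_f}+RM+\Lambda wB\Big).$$
By Lemma A.3 and the choice of $R$, the last term contributes at most $O(\Lambda\Gamma/K)+D/(4\Lambda)$. Now apply (1).

**The second bound.** Put $L_f=\log_2(2/\pi_f)$. If $w>\sqrt{N/L_f}$ or $u>N$, then (8) gives $C_w=O(R+\Lambda\sqrt{NL_f})$.

Otherwise use the rule $(f,u,\emptyset)$, which fires at most $5u|G|$ times. Consider an alarm in slot $t$ that belongs to change $i\ge1$. The rule misses it only if $\operatorname{dist}(\nu_i,G)>h$ or $t-y_i>u$. In the latter case, (P) shows that segment $i+1$ contains at least $u$ stale clean slots, and this happens for at most $D/u$ alarms. The number of misses is therefore at most
$$2+\frac Du+\frac2h\sum_{i=1}^{M-1}\operatorname{dist}(\nu_i,G).$$
Consequently
$$C_w\le O\Big(R|G|+\frac1K\sum_{i=1}^{M-1}\operatorname{dist}(\nu_i,G)+\Lambda\sqrt{NL_f}\Big)+\frac DR,$$
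and (1) completes the proof. ∎
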